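\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ind}{\perp\!\!\!\perp}

\title{Dependence Spectra of Unfaithful Probability Distributions\\
over Binary and Larger Alphabets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The dependence spectrum of $n$ discrete variables is the set of sizes $|K|$
for which some statement $X_i\ind X_j\mid X_K$ fails. A distribution faithful
to a directed acyclic graph (DAG) has an empty or a full spectrum. We ask which
other spectra occur. For binary variables, with arbitrary zero probabilities,
the spectrum is always an interval, and the three sizes $0$,
$\lfloor n/2\rfloor-1$ and $n-2$ suffice to certify mutual independence. With
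$q$ values per variable, the largest number of separate intervals is
$\Theta(q)$. The smallest alphabet over which every subset of
$\{0,\dots,n-2\}$ is a spectrum has size $\Theta(n^{3/2})$, and almost every
subset needs an alphabet of this order.
\end{abstract}

\section{Introduction}

Constraint-based causal discovery examines conditional independences by
increasing \emph{order}, that is, by the size of the conditioning set
(\citet{SGS}, \citet{WL}, \citet{Kocaoglu}). Under faithfulness, the two ends of
an edge remain dependent at every order. Without faithfulness they need not, and
some discrete distributions are faithful to no DAG at all (\citet{Ramsey},
\citet{KUR}, \citet{Sadeghi}). For binary variables, \citet{Matus} describes the
possible patterns of statements of orders zero and one, and \citet{Simecek}
classifies all patterns on four variables.

\citet{Liu} studies binary triples that satisfy several independences at once.
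Two of the examples there mirror each other. In Example 2 of that paper, all
statements of order zero hold and all statements of order one fail. In Example 6,
which has zero probabilities, the reverse happens. Thus an entire order can be
free of dependence, either before dependence appears or after it has gone. A
triple has only two orders, but with more variables a new question arises.
\emph{Can dependence vanish at one order and come back at a higher one? More
generally, at which sets of orders can it occur?}

For unrestricted alphabets the answer follows from known results. The average
entropy $H_k$ of $k$ of the variables is concave in $k$ (\citet{Han}), and
$2H_{k+1}-H_k-H_{k+2}$ is the average conditional mutual information of order
$k$. \citet{Chen} use Reed--Solomon codes to make exactly one of these
differences nonzero. Products of their distributions realise any set $T$ of
orders, with about $n^{|T|}$ values per variable.

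We show that dependence never comes back for binary variables, and that the
alphabet size needed to realise every $T$ is $\Theta(n^{3/2})$. To our knowledge
neither question has been considered before. Two earlier lines of work supply
tools. Connected components of the support describe the solutions of saturated
statements, those that involve all the variables (\citet{Herzog}, \citet{Fink},
\citet{RA}, \citet{ST}); we extend this description to an arbitrary single order.
The threshold gap bounds for secret sharing (\citet{CCX}, \citet{BGK}) control
one interval of orders. They never require more than $n$ symbols, so the lower
bound of order $n^{3/2}$ needs a different argument.

Section 2 fixes notation and proves three basic theorems, including the answer
for binary variables. Section 3 constructs unfaithful distributions with
prescribed spectra. Section 4 bounds the alphabet size of a general spectrum,
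and Section 5 discusses consequences and open points.

\section{The dependence spectrum}

Let $n\ge3$ and $[n]=\{1,\dots,n\}$. Let $X=(X_1,\dots,X_n)$ have finite
alphabets, distribution $P$ and support $\Omega$. For distinct $i,j\notin K$,
write $(ij|K)$ for the statement $X_i\ind X_j\mid X_K$; its order is $|K|$.
Conditioning events of probability zero impose no
condition.\footnote{\citet{Liu} leaves a statement off the list when a
conditioning event is null. The two examples quoted above are the same under
either convention.} Define
\[
D_i(P)=\{\,|K| : (ij|K)\text{ fails for some }j\,\},\qquad
D(P)=\bigcup_{i=1}^n D_i(P)\subseteq\{0,\dots,n-2\}.
\]
We call $D(P)$ the \emph{spectrum} of $P$. An order in $\{0,\dots,n-2\}$ outside
$D(P)$ is \emph{silent}. Intervals $[a,b]$ are sets of integers, and the empty
set counts as an interval. A \emph{run} of a set is a maximal nonempty interval
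in it.

Adjacent vertices of a DAG cannot be d-separated. So if $P$ is faithful to a DAG,
then $D(P)$ is full when the DAG has an edge and empty otherwise. A distribution
with any other spectrum is unfaithful to every DAG.

For $x\in\Omega$ and $i\notin K$, let $\pi_{i,K}(x)$ be the law of $X_i$ given
$X_K=x_K$. Then
\begin{equation}\label{eq:pi}
(ij|K)\iff \pi_{i,K\cup\{j\}}=\pi_{i,K}\ \text{ on }\Omega .
\end{equation}

\begin{lemma}\label{lem:wise}
The orders $0,\dots,k$ are all silent if and only if $X$ is $(k+2)$-wise
independent.
\end{lemma}

\begin{proof}
Suppose these orders are silent and $|K|\le k+1$. Removing the elements of $K$ one
at a time in \eqref{eq:pi} gives $\pi_{i,K}=\pi_{i,\emptyset}$, and the chain rule
gives independence. The converse is immediate.
\end{proof}

\begin{lemma}\label{lem:common}
If $k\in\{0,\dots,n-2\}\setminus D_i(P)$, then the functions $\pi_{i,K}$ with
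$|K|\in\{k,k+1\}$ are all equal.
\end{lemma}

\begin{proof}
Use \eqref{eq:pi}. The inclusion graph between the $k$-subsets and the
$(k+1)$-subsets of $[n]\setminus\{i\}$ is connected.
\end{proof}

Join two points of $\Omega$ when they agree in at least $k$ coordinates, and call
the connected components \emph{$k$-cells}. For $l\ge k$, each $l$-cell lies in a
$k$-cell. Write $P_C$ for $P$ conditioned on a cell $C$. Any $k$ coordinates of
$X$ determine its $k$-cell, so for $l\ge k$,
\begin{equation}\label{eq:restrict}
l\in D(P)\iff l\in D(P_C)\ \text{ for some $k$-cell }C .
\end{equation}
The \emph{sides} of $C$ are the sets $C_i=\{x_i:x\in C\}$. Two cells $C$ and $C'$
\emph{overlap} at coordinate $i$ if $C_i\cap C'_i\ne\emptyset$.

The first theorem describes all distributions with a given silent order.

\begin{theorem}\label{thm:cells}
The order $k$ is silent if and only if $P_C$ is $(k+2)$-wise independent for every
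$k$-cell $C$. In that case, distinct $k$-cells overlap at no more than $k-1$
coordinates.
\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{eq:restrict}. Now let $k$ be silent, and let
$\pi_i$ be the common function in Lemma~\ref{lem:common}. We claim that $\pi_i$ is
constant on each $k$-cell.

Let $x,y\in\Omega$ agree on a $k$-set $K$. If $i\notin K$, then
$\pi_i(x)=\pi_i(y)$ because $\pi_i=\pi_{i,K}$. If $i\in K$, choose distinct
$j,l\notin K$. By $(jl|K)$ there is $z\in\Omega$ with $z_K=x_K$, $z_j=x_j$ and
$z_l=y_l$. It agrees with $x$ on $(K\setminus\{i\})\cup\{j\}$ and with $y$ on
$(K\setminus\{i\})\cup\{l\}$. Hence $\pi_i(x)=\pi_i(z)=\pi_i(y)$, which proves the
claim.

Let $|K|=k+1$ and $i\notin K$. Since $X_K$ determines the cell, the law of $X_i$
given $X_K$ under $P_C$ is the constant value of $\pi_i$ on $C$. So under $P_C$
each variable is independent of any $k+1$ others, as required.

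Finally, suppose that $C$ and $C'$ overlap on a $k$-set $K$, and pick
$u_i\in C_i\cap C'_i$ for $i\in K$. By independence, both cells contain a point
equal to $u$ on $K$. Thus $C=C'$.
\end{proof}

A strictly positive distribution has only one $k$-cell for $k\le n-2$, so its
spectrum is empty or of the form $[a,n-2]$. All other spectra require zeros. For
binary variables, even zeros cannot produce a gap.

\begin{theorem}\label{thm:interval}
\emph{(1)} If all variables are binary, then $D(P)$ is an interval.\\
\emph{(2)} If all variables except possibly $X_i$ are binary, then $D_i(P)$ is an
interval.
\end{theorem}

\begin{proof}
(1) Let $k$ be silent. If there is one $k$-cell, then $X$ is $(k+2)$-wise
independent and all lower orders are silent. Suppose there are several. A cell
overlaps every other cell wherever its side is $\{0,1\}$. By
Theorem~\ref{thm:cells}, at most $k-1$ variables are nonconstant in each cell, and
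they are independent there. So each $P_C$ is a product distribution, and all
higher orders are silent by \eqref{eq:restrict}.

(2) Put $N=[n]\setminus\{i\}$ and let $\Omega_N$ be the support of $X_N$. Let $k$
be an order outside $D_i(P)$, and regard the common function $\pi$ of
Lemma~\ref{lem:common} as a function on $\Omega_N$. If $\pi$ is constant, then
$X_i$ is independent of any $k+1$ other variables, and $D_i(P)$ has no element
below $k$.

Suppose $\pi$ is not constant. Fix a value $\nu$ of $\pi$, a point $y\in\Omega_N$
with $\pi(y)\ne\nu$, and a value $u$ of $X_i$. For $x\in\pi^{-1}(\nu)$ put
\[
\sigma(x)=P(X_i=u,\,X_N=x)-\nu(u)\,P(X_N=x),
\]
and put $\sigma=0$ elsewhere on $\{0,1\}^N$. If $|K|=k$, then $\pi=\pi_{i,K}$, so
$\sigma$ sums to zero on each set $\{x:x_K=v\}$. By summation, the same holds for
$|K|<k$.

Let $A(x)=\{j\in N:x_j=y_j\}$. If $\sigma(x)\neq0$, then $\pi(x)\ne\pi(y)$, so
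$|A(x)|<k$. Suppose $\sigma\ne0$, and choose $x$ with $\sigma(x)\ne0$ and $A=A(x)$
as large as possible. Any $x'$ with $\sigma(x')\ne0$ and $x'_A=y_A$ has $A(x')=A$.
Because the coordinates are binary, $x'=x$. The sum of $\sigma$ over
$\{x':x'_A=y_A\}$ is therefore $\sigma(x)\ne0$, a contradiction.

So $\sigma=0$ for all $\nu$ and $u$, which means $\pi_{i,N}=\pi$. Thus
$X_i\ind X_{N\setminus K}\mid X_K$ for every $k$-set $K\subseteq N$. By weak union
and decomposition, $D_i(P)$ has no element above $k$.
\end{proof}

The choice of a maximal set in part (2) is a standard device for null designs;
see \citet{FP}.

The next theorem shows that runs away from the two ends must be long. Its proof
extracts a ramp secret sharing scheme from a run. Inequality (1) is then the bound
of \citet{BGK}. Inequality (2) is the bound of Kilian and Nisan, in the form given
by \citet{CCX}. Short proofs of both are included.

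\begin{theorem}\label{thm:runs}
Let each variable take at most $q$ values, and let $[a,b]$ be a run of $D(P)$.\\
\emph{(1)} If $b\le n-3$, then $q(b-a+1)\ge b+2$.\\
\emph{(2)} If $a\ge1$, then $q(b-a+1)\ge n-a$.\\
Consequently:\\
\emph{(3)} $D(P)$ has at most $2q$ runs.\\
\emph{(4)} Binary variables are mutually independent if and only if the orders
$0$, $\lfloor n/2\rfloor-1$ and $n-2$ are silent.
\end{theorem}

\begin{proof}
A run of $D(P)$ contains a run of some $D_i(P)$, and both inequalities persist
when the interval is enlarged. So for (1) and (2) we may assume that $[a,b]$ is a
run of $D_i(P)$. Put $N=[n]\setminus\{i\}$, and enlarge the alphabets to size
exactly $q$.

The functions $\pi_{i,K}$ with $|K|=a$ equal one function $\rho$. This is trivial
if $a=0$, and is Lemma~\ref{lem:common} otherwise. Likewise, those with $|K|=b+1$
equal one function $\tau$; here the trivial case is $b=n-2$. If $\rho=\tau$, then
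$X_i\ind X_{K'\setminus K}\mid X_K$ whenever $K\subset K'\subseteq N$, $|K|=a$ and
$|K'|=b+1$. This contradicts $a\in D_i(P)$. Hence, for some $u$, the function
\[
\sigma(x)=P(X_N=x)\,\{\tau(x)(u)-\rho(x)(u)\},
\]
taken to be zero off the support of $X_N$, is not identically zero. Write
$\sigma_K(v)=\sum_{x:x_K=v}\sigma(x)$. Two facts hold.
\begin{itemize}
\item[(i)] $\sigma_K=0$ for $|K|\le a$, by the tower property.
\item[(ii)] Points at which $\sigma$ has opposite signs agree in at most $b$
coordinates, since any $b+1$ coordinates determine both $\rho$ and $\tau$.
\end{itemize}

(1) Take $L\subseteq N$ with $|L|=b+2$, and put $g=\sigma_L$. By (ii), $g\ne0$, and
$g(v)g(v')\ge0$ whenever $v$ and $v'$ differ in one coordinate. For $l\in L$, let
$E_l$ be uniform averaging over coordinate $l$. Then
$\langle g,E_lg\rangle\ge\|g\|^2/q$.

The $E_l$ are commuting orthogonal projections. By (i), the product of any
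$b+2-a$ of them annihilates $g$. So $g$ lies in the sum of the joint eigenspaces on
which at most $b+1-a$ of them act as the identity. Therefore
\[
\frac{b+2}{q}\,\|g\|^2\le\sum_{l\in L}\langle g,E_lg\rangle\le(b+1-a)\,\|g\|^2 .
\]

(2) Fix the values of $a-1$ coordinates so that the restriction of $\sigma$ is
nonzero. By (i), its positive and negative parts have the same mass and the same
marginal in each of the other $n-a$ coordinates. Normalise the two parts and draw
one point from each, independently. The points agree in each of those coordinates
with probability at least $1/q$. By (ii), they agree in at most $b-a+1$ of them.

(3) Let a run of length $w$ contain neither $0$ nor $n-2$. Adding (1) and (2) gives
$(2q-1)w\ge n+1$. So there are at most $2q-2$ such runs.

(4) Suppose that $0$ and $n-2$ are silent and that $[a,b]$ is a run. With $q=2$,
(1) gives $2a\le b\le n-3$, and (2) gives $2b\ge n+a-2\ge n-1$. Hence the run
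contains $\lfloor n/2\rfloor-1$. If this order is also silent, then $D(P)$ is
empty and Lemma~\ref{lem:wise} gives mutual independence. The converse is clear.
\end{proof}

Part (4) is an $n$-variable counterpart of Theorem 2 of \citet{Liu}, which derives
mutual independence of a triple from pairwise and conditional independence.

\section{Unfaithful distributions with prescribed spectra}

The first three examples show that the results for binary variables are sharp.

\begin{example}\label{ex:codes}
Let $P$ be uniform on a binary linear code of length $n$, with minimum distance
$d\ge2$ and dual distance $d^\perp\ge2$. Then
\[
D(P)=[\,d^\perp-2,\ n-d\,].
\]
\end{example}

Indeed, $P$ is $t$-wise independent exactly when $t<d^\perp$ (\citet{MS}), so
Lemma~\ref{lem:wise} gives the left end. Any $n-d+1$ coordinates determine the
codeword, so orders above $n-d$ are silent. Conditioning on the $n-d$ zeros of a
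word of minimum weight leaves that word and the zero word, so the other $d$
variables are equal and nonconstant. This gives the right end, and
Theorem~\ref{thm:interval} gives the orders in between.

The repetition code has spectrum $\{0\}$ and the even-weight code has spectrum
$\{n-2\}$. For $n=3$ these are the spectra of Examples 6 and 2 of \citet{Liu}. By
Theorem~\ref{thm:runs}(1), no other single order is a binary spectrum.

For $n=2^m-1\ge7$, the Hamming code has spectrum $[(n-3)/2,\,n-3]$ and its dual
has spectrum $[1,\,(n-1)/2]$. They attain equality in parts (1) and (2) of
Theorem~\ref{thm:runs}, respectively. For these $n$, no two orders certify mutual
independence, and the middle one of three must be $(n-3)/2$ or $(n-1)/2$.

\begin{example}
Let $n\ge4$. With probability $1/2$ let $X=(2,\dots,2)$, and otherwise let $X$ be a
uniform binary word of even weight. Then
\[
D(P)=D_i(P)=\{0,\,n-2\}\quad\text{for every }i .
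\]
\end{example}

Each variable reveals which case occurred. So the variables are pairwise
dependent, and at positive orders the spectrum is that of the even-weight code.
Both parts of Theorem~\ref{thm:interval} thus fail for ternary variables.

\begin{example}
On $\{-1,1\}^4$ take the strictly positive distribution
\[
P(x)=\tfrac1{16}\left\{1+\tfrac14(x_1+x_2)(x_3+x_4)+\tfrac1{16}x_1x_2\right\}.
\]
Then $(12|3)$ and $(12|4)$ hold, while $(12|\emptyset)$ and $(12|34)$ fail.
\end{example}

Summing over $x_4$ gives $\frac18(1+x_1x_3/4)(1+x_2x_3/4)$, and similarly for
$x_3$. The covariance of $X_1$ and $X_2$ is $1/16$, both unconditionally and given
$(X_3,X_4)=(1,-1)$. So the interval property holds for the whole system and for
each variable, but not for each pair.

We now turn to larger alphabets. Let $F$ be the field of $p=2^m$ elements with
$n\le p<2n$, and fix distinct $\alpha_1,\dots,\alpha_n\in F$. The next lemma hides
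several distributions inside different words of one Reed--Solomon code.

\begin{lemma}\label{lem:sub}
Let $0\le k\le n-2$, $W\subseteq F$ and $r\ge0$. Let $f_1,\dots,f_r$ be distinct
polynomials over $F$ of degree at most $k$, with all $f_s(\alpha_i)\in W$. Let
$Q_1,\dots,Q_r$ be distributions of $n$ variables with at most $q'$ values each.
Assume that they have the same one-variable marginals $\nu_1,\dots,\nu_n$, and that
$D(Q_s)\subseteq[k+1,n-2]$. Then some distribution $P$ with at most $p+|W|(q'-1)$
values per variable satisfies
\[
D(P)=\{k\}\cup D(Q_1)\cup\dots\cup D(Q_r).
\]
\end{lemma}

\begin{proof}
Draw a uniform polynomial $f$ of degree at most $k$. Draw $Y$ from $Q_s$ if
$f=f_s$, and from $\nu_1\otimes\dots\otimes\nu_n$ if $f$ is none of the $f_s$. Put
\[
X_i=\begin{cases}(f(\alpha_i),Y_i)&\text{if }f(\alpha_i)\in W,\\
f(\alpha_i)&\text{otherwise.}\end{cases}
\]

Let $|S|=k+1$. By Lemma~\ref{lem:wise}, the law of $Y_S$ given $f$ is always
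$\bigotimes_{i\in S}\nu_i$. The values $f(\alpha_i)$, $i\in S$, are independent and
uniform. So $X$ is $(k+1)$-wise independent. It is not $(k+2)$-wise independent,
because $X_i$ determines $f(\alpha_i)$ and any $k+1$ of these values determine $f$.
By Lemma~\ref{lem:wise}, the least element of $D(P)$ is $k$.

If $|K|>k$, then $X_K$ determines $f$, so $(ij|K)$ holds exactly when it holds given
each value of $f$. Given $f=f_s$, the vector $X$ has law $Q_s$ up to renaming
symbols. Given any other $f$, its coordinates are independent.
\end{proof}

\begin{example}\label{ex:RS}
Taking $r=0$ and $W=\emptyset$ gives the Reed--Solomon distribution used by
\citet{Chen}. It has uniform marginals on $F$ and spectrum $\{k\}$.
\end{example}

\begin{example}\label{ex:host}
Every nonempty $T\subseteq[1,n-2]$ with least element $k$ is the spectrum of a
distribution with at most
\[
p+\frac{p}{2^e}\,(p-1)
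\]
values per variable, where $2^e\le k<2^{e+1}$.
\end{example}

To construct it, take an $\mathbb F_2$-subspace $V\subseteq F$ of size $2^e$ and put
$L(z)=\prod_{v\in V}(z-v)$. The map $L$ is $\mathbb F_2$-linear (\citet{MS},
Chapter 4) with kernel $V$, so $W=L(F)$ has $p/2^e$ elements. The $p$ polynomials
$L(\beta z)$, $\beta\in F$, have degree at most $k$ and values in $W$. They are
distinct, since the coefficient of $z$ is $\beta\prod_{v\in V\setminus\{0\}}v$. As
$|T|-1\le p$, Lemma~\ref{lem:sub} applies with one distribution from
Example~\ref{ex:RS} for each element of $T\setminus\{k\}$. Subspace polynomials are
a known source of large families of Reed--Solomon words; see \citet{BKR}.

In particular, for $n=p\ge4$ the set $\{n/2,\,n/2+2,\dots,n-2\}$ is a spectrum over
$3n-2$ symbols, and it has $n/4$ runs. Together with Theorem~\ref{thm:runs}(3),
this shows that the largest number of runs over $q$ symbols, with $n$
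unrestricted, is $\Theta(q)$.

\section{General spectra and their alphabet size}

For $T\subseteq\{0,\dots,n-2\}$, let $q(T)$ be the least $q$ such that $T$ is the
spectrum of $n$ variables with at most $q$ values each. For
$T=\{k_1<\dots<k_r\}$ put
\[
h(T)=\max\{\,j\le r: jk_j\le n\,\},\qquad h(\emptyset)=0 .
\]
Let $T^\circ$ be the set of $k\in T\cap[1,n-3]$ with $k-1\notin T$ and
$k+1\notin T$.

\begin{theorem}\label{thm:main}
Let $n\ge4$.\\
\emph{(1)} Every nonempty $T\subseteq\{0,\dots,n-2\}$ satisfies
\[
\tfrac18\,n\,h(T^\circ)\le q(T)\le 18\,n\,h(T).
\]
In particular, $q(T)=\Theta(n\,h(T))$ uniformly over nonempty
$T\subseteq[1,n-3]$ with no two consecutive elements.\\
\emph{(2)} The smallest alphabet size that realises every spectrum satisfies
\[
\tfrac18\,n\left\lfloor\sqrt{n/2}\right\rfloor\le\max_T q(T)\le18\,n(\sqrt n+1).
\]
\emph{(3)} The proportion of sets $T$ with $q(T)\ge n^{3/2}/80$ tends to one as
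$n\to\infty$.
\end{theorem}

The lower bound rests on the following lemma. At an isolated order some cell must
split, and each of its parts misses many of its symbols in every coordinate.

\begin{lemma}\label{lem:loss}
Let $k\in D(P)^\circ$. There is a $(k-1)$-cell $B$ such that, for every
$(k+1)$-cell $C\subseteq B$ and every $l\in[n]$,
\[
|B_l\setminus C_l|\ge n-k-1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:restrict}, choose a $(k-1)$-cell $B$ with $k\in D(P_B)$. The orders
$k-1$ and $k+1$ are silent. By Theorem~\ref{thm:cells}, $P_B$ is $(k+1)$-wise
independent, and
\begin{equation}\label{eq:overlap}
\text{distinct $(k+1)$-cells overlap at no more than $k$ coordinates.}
\end{equation}
The set $B$ is not itself a $(k+1)$-cell, since $P_B$ would then be $(k+3)$-wise
independent.

Fix $C$ and $l$. There is another $(k+1)$-cell in $B$, and its sides are disjoint
from those of $C$ in at least $n-k\ge3$ coordinates. So we can choose $j\ne l$ and
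$u\in B_j\setminus C_j$. Fix $x\in C$ and a set $S\subseteq[n]\setminus\{j,l\}$ of
size $k-1$. Put $I=[n]\setminus(S\cup\{j,l\})$, so that $|I|=n-k-1$.

For each $i\in I$, the $(k+1)$-wise independence of $P_B$ gives $y^i\in B$ with
\[
y^i_S=x_S,\qquad y^i_i=x_i,\qquad y^i_j=u .
\]
Let $E^i$ be the $(k+1)$-cell of $y^i$. It differs from $C$ because $u\notin C_j$.
It overlaps $C$ on the $k$-set $S\cup\{i\}$, and hence nowhere else, by
\eqref{eq:overlap}. It follows that $y^i_l\notin C_l$ and that the cells $E^i$ are
distinct.

Any two of the $E^i$ overlap on the $k$-set $S\cup\{j\}$, so they do not overlap at
$l$. The symbols $y^i_l$, $i\in I$, are therefore distinct elements of
$B_l\setminus C_l$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound in (1).} Lemma~\ref{lem:sub} with $r=1$, $f_1=0$ and $W=\{0\}$
gives
\begin{equation}\label{eq:prepend}
q(\{k\}\cup T')\le q(T')+p-1\qquad\text{for }T'\subseteq[k+1,n-2].
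\end{equation}
Write $T=\{k_1<\dots<k_r\}$ and $h=h(T)\ge1$, and put $T'=\{k_{h+1},\dots,k_r\}$. If
$T'$ is empty, then $q(T')=1$. Otherwise its least element $k$ exceeds $n/(h+1)$. In
Example~\ref{ex:host} the integer $p/2^e$ then satisfies
\[
p/2^e<2p/k<4n/k<4(h+1).
\]
In both cases $q(T')\le(4h+4)p$. Adding $k_h,\dots,k_1$ in turn by
\eqref{eq:prepend} gives $q(T)\le(5h+4)p\le18nh$.

\emph{Lower bound in (1).} Let $P$ have spectrum $T$ and at most $q$ values per
variable. Now write $h=h(T^\circ)$, and let $k_1<\dots<k_h$ be the first $h$ elements
of $T^\circ$. There is nothing to prove if $h=0$. If $h=1$, then
Theorem~\ref{thm:runs} gives $q\ge\max(k_1+2,\,n-k_1)>n/2$. So assume $h\ge2$. Then
$3\le k_h\le n/2$, and
\[
M:=n-k_h-1\ge n/3 .
\]

For $t=1,\dots,h$, let $B^t$ be the $(k_t-1)$-cell given by Lemma~\ref{lem:loss}. If
$t<s$, then $k_s-1\ge k_t+1$, so $B^s$ lies in a single $(k_t+1)$-cell. There are two
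possibilities.
\begin{itemize}
\item[(a)] That cell is contained in $B^t$. It is then a proper subset of $B^t$, by
Lemma~\ref{lem:loss}.
\item[(b)] That cell lies in another $(k_t-1)$-cell. Then $B^s$ and $B^t$ are
disjoint, and they overlap at fewer than $k_h$ coordinates, by
Theorem~\ref{thm:cells}.
\end{itemize}
Thus $B^1,\dots,B^h$ are distinct and form a rooted forest under inclusion. A forest
has more leaves than nodes with two or more children. So we can select
$g=\lceil h/2\rceil$ nodes that have at most one child each.

For each selected $B^t$, choose a $(k_t+1)$-cell $C^t\subseteq B^t$ that contains its
child, if it has one. Then $C^t$ contains all descendants of $B^t$. By
Lemma~\ref{lem:loss}, choose $M$ symbols $u\in B^t_l\setminus C^t_l$ for every
$l\in[n]$. Let $R^t$ be the resulting set of $nM$ pairs $(l,u)$.

Consider selected indices $t<s$. In case (a) we have $B^s\subseteq C^t$, so
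$R^s\cap R^t=\emptyset$. In case (b) we have $|R^s\cap R^t|\le k_hM$. There are at
most $nq$ pairs $(l,u)$ in all, so Bonferroni's inequality gives
\[
nq\ \ge\ gnM-\binom g2k_hM\ =\ gM\left\{n-\frac{(g-1)k_h}{2}\right\}\ \ge\ \frac34\,gMn .
\]
The last step uses $(g-1)k_h\le hk_h/2\le n/2$. Hence
$q\ge\frac34\cdot\frac h2\cdot\frac n3=nh/8$.

\emph{Part (2).} The $j$th element of any $T$ is at least $j-1$. So
$h(T)\{h(T)-1\}\le n$, and $h(T)\le\sqrt n+1$. For the lower bound, take
$T=\{1,3,\dots,2j-1\}$ with $j=\lfloor\sqrt{n/2}\rfloor$. For $n\ge4$ we have
$2j-1\le n-3$ and $j(2j-1)\le n$. Thus $T^\circ=T$ and $h(T)=j$.

\emph{Part (3).} Let $n$ be large and let $T$ be uniformly random. The events
\[
T\cap\{3t,\,3t+1,\,3t+2\}=\{3t+1\},\qquad 0\le t<\lfloor\sqrt n\rfloor,
\]
are independent, and each has probability $1/8$. With probability tending to one, at
least $j=\lceil\sqrt n/10\rceil$ of them occur. Then $T^\circ$ has $j$ elements below
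$3\sqrt n$, and $3j\sqrt n\le n$. So $h(T^\circ)\ge j$, and (1) applies.
\end{proof}

\section{Discussion}

For binary variables, the two behaviours seen in the triples of \citet{Liu} account
for every silent order. Either the variables are $(k+2)$-wise independent, or any
$k$ of them identify a cell within which all are independent. In terms of entropy,
the sequence $H_0,\dots,H_n$ is linear, then strictly concave, then linear again,
with some of these stages possibly absent.

Theorem~\ref{thm:interval}(2) also gives a stopping rule that assumes neither
faithfulness nor positivity. Suppose that a target has shown dependence on binary
covariates, and that at some later order every statement involving the target holds.
Then every such statement of higher order holds as well. The rule concerns exact
independence and needs all conditioning sets of that size. It does not apply
directly to the PC algorithm, which conditions only on current neighbours.

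Several questions remain. We have not determined the constant in $\Theta(n^{3/2})$.
The bounds in Theorem~\ref{thm:main}(1) can be far apart when $T$ has long runs. We
have also not listed the intervals that occur for binary variables; by
Example~\ref{ex:codes}, this is related to the existence of codes with given distance
and dual distance. A version of Theorem~\ref{thm:interval} for approximate
independence would be needed for use with finite samples.

\end{document}
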